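\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\abstractname}{Summary}
\allowdisplaybreaks

\begin{document}

\title{Convergence Rate of the Asynchronous Dual Proximal Gradient Method via a Single Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence rate obtained by Wang and Hu for the dual proximal gradient method with heterogeneous step-sizes and bounded communication delays. The proof shows that one explicit function never increases along the iterations. Since a delay cannot exceed the elapsed time, the recent increments enter the error at iteration $k$ with weight $2k+1=(k+1)^2-k^2$, and a difference of squares cancels them exactly. No counting lemma and no separate treatment of the initial iterations are needed. The conclusion is also stronger: under the same step-size condition, the last iterate satisfies the usual synchronous bound from the first iteration on. The theorem of Wang and Hu follows with its exact constant.
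\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Many problems in multi-agent networks ask for the minimum of a sum of private composite costs under coupling constraints. When each cost has a strongly convex part, the dual objective is the sum of a smooth function and a separable one, so the proximal gradient method applies to it \cite{BT14,NN17}. Wang and Hu \cite{WH21} developed this approach for general affine constraints. Their asynchronous dual proximal gradient (Asyn-DPG) algorithm allows each agent its own step-size and uses gradients that are up to $D$ iterations old. Their main theorem gives an $O(1/K)$ bound on the dual error of the last iterate.

Without delays, such a rate follows from the monotonicity of one function. With delays, the proof in \cite{WH21} combines two separately summed estimates, and its constant contains a transient that depends on the first $D/2$ or so increments. This motivates us to look for a function that is monotone from the start, even with delays.

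\subsection{Literature Review}

Weighting the $k$th descent inequality by $k$ is classical for the proximal point and proximal gradient methods \cite{Gul91,BT09}. The corresponding potential, which adds $k$ times the objective error to a squared distance, is discussed in \cite{BG19,TB19}. In asynchronous methods, it is common to add a weighted sum of past squared increments to a Lyapunov function \cite{PXYY16}. Sun et al.\ \cite{SSLL19} used such a memory term to obtain an $O(1/K)$ rate for proximal incremental aggregated gradient methods under a boundedness or coercivity assumption. Zhu et al.\ \cite{ZHM26} recently used one in a short analysis of smooth problems that are strongly convex or non-convex.

Besides \cite{WH21}, the closest work is that of Feyzmahdavian and Johansson \cite[Sec.~4.1]{FJ23}. They obtain a last-iterate rate with a common step-size of order $1/D$, by feeding a weighted one-step estimate into a general lemma on delayed sequences. Wu et al.\ \cite{WMFJ22} treat delay-adaptive step-sizes in a similar way. These bounds allow larger step-sizes than \cite{WH21}, but they involve the initial objective error and do not directly give its theorem (see Section~\ref{sec:num}). Our one-step estimate follows the pattern of \cite{SSLL19,FJ23}. What we add is to bound the number of outstanding increments by $k+1$, in place of $D+1$, at one point of that estimate. This leads to a closed-form memory term and lets the potential start with zero weight on the objective.

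The contributions are the following.
\begin{itemize}
\item We prove \cite[Thm.~2]{WH21}, with its step-size range and its exact constant, from a single inequality between consecutive iterations. No lemma of \cite{WH21} and no result on delayed sequences is used.
\item The same inequality shows that the transient and the restriction $K\ge\lceil D/2\rceil$ can both be dropped.
\end{itemize}

\subsection{Paper Structure and Notations}

Section~\ref{sec:pre} recalls two definitions. Sections~\ref{sec:prob} and~\ref{sec:alg} describe the problem and the algorithm of \cite{WH21}. Section~\ref{sec:conv} states and discusses the results, Section~\ref{sec:num} works out an example, and Section~\ref{sec:con} concludes. The proofs are in the appendices, with the main argument in Appendix~\ref{app:main}.

We write $\mathbb{N}$ and $\mathbb{N}_+$ for the non-negative and the positive integers, and $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ for the usual floor and ceiling. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The indicator $\mathbb{I}_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. Empty sums are zero.

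\section{Preliminaries}\label{sec:pre}

In this section, $\zeta:\mathbb{R}^n\to(-\infty,+\infty]$ is proper, closed and convex.

\subsection{Proximal Mapping}

For $\alpha>0$, let $\mathrm{prox}^\alpha_\zeta[\bu]$ be the unique minimizer of $\zeta(\cdot)+\frac{1}{2\alpha}\|\cdot-\bu\|^2$. At $\bv=\mathrm{prox}^\alpha_\zeta[\bu]$, the value $\zeta(\bv)$ is finite, and the optimality condition $(\bu-\bv)/\alpha\in\partial\zeta(\bv)$ reads \cite[Thm.~6.39]{Beck17}
\begin{equation}\label{eq:prox}
\zeta(\bv)-\zeta(\by)\le\frac1\alpha\langle\bv-\bu,\by-\bv\rangle,\qquad\forall\by\in\mathbb{R}^n.
\end{equation}

\subsection{Fenchel Conjugate}

The conjugate $\zeta^\diamond(\bu)=\sup_{\bx}\{\langle\bu,\bx\rangle-\zeta(\bx)\}$ is again proper, closed and convex \cite[Ch.~4]{Beck17}.

\section{Problem Formulation}\label{sec:prob}

Let $\cV=\{1,\dots,N\}$ be the set of agents. Agent $i$ holds a variable $\bx_i\in\mathbb{R}^M$ and its own version of the coupling constraint, given by matrices $\mathbf{A}^{(i)}_l\in\mathbb{R}^{B\times M}$, $l\in\cV$, and a vector $\mathbf{b}^{(i)}\in\mathbb{R}^B$. The problem is
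\begin{align*}
\textbf{(P1)}\quad\min_{\bx_1,\dots,\bx_N}\quad&\sum_{i\in\cV}\big(f_i(\bx_i)+g_i(\bx_i)\big)\\
\text{subject to}\quad&\bx_i\in\Omega_i,\quad\sum_{l\in\cV}\mathbf{A}^{(i)}_l\bx_l=\mathbf{b}^{(i)},\quad\forall i\in\cV.
\end{align*}

\begin{Assumption}\label{as:cost}
For each $i\in\cV$, the functions $f_i$ and $g_i+\mathbb{I}_{\Omega_i}$ are proper, closed and convex, and $f_i$ is $\sigma_i$-strongly convex with $\sigma_i>0$.
\end{Assumption}

\begin{Remark}
Assumption~\ref{as:cost} holds in the setting of \cite{WH21}, where the finite initial dual value forces $g_i+\mathbb{I}_{\Omega_i}$ to be proper. That paper also assumes differentiability of $f_i$, a constraint qualification, and a connected graph compatible with the constraints. These conditions are not needed for the dual rate.
\end{Remark}

\section{Dual Proximal Gradient Based Algorithm}\label{sec:alg}

\subsection{Dual Problem}

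Give $g_i+\mathbb{I}_{\Omega_i}$ its own copy $\mathbf{z}_i$ of $\bx_i$. Attach a multiplier $\bm\mu_i$ to $\bx_i=\mathbf{z}_i$ and a multiplier $\bm\theta_i$ to the $i$th affine constraint. With $\bl_i=(\bm\theta_i,\bm\mu_i)$ and $\bl=(\bl_1,\dots,\bl_N)$, the dual problem is
\[
\textbf{(P2)}\quad\min_{\bl}\quad\Psi(\bl)=P(\bl)+\sum_{i\in\cV}q_i(\bl_i),
\]
where
\[
P(\bl)=\sum_{i\in\cV}\big(f_i^\diamond(\mathbf{C}_i\bl)+\langle\mathbf{b}^{(i)},\bm\theta_i\rangle\big),\qquad
q_i(\bl_i)=(g_i+\mathbb{I}_{\Omega_i})^\diamond(\bm\mu_i),
\]
and the matrix $\mathbf{C}_i$ is defined by $\mathbf{C}_i\bl=-\bm\mu_i-\sum_{l\in\cV}(\mathbf{A}^{(l)}_i)^\top\bm\theta_l$. Throughout, $\bl^*$ is an arbitrary optimal solution of (P2).

\subsection{Asynchronous Dual Proximal Gradient Algorithm}

Choose step-sizes $c_i>0$ and a point $\bl(0)$ with $\Psi(\bl(0))\in\mathbb{R}$. The Asyn-DPG algorithm of \cite{WH21} is
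\begin{equation}\label{eq:alg}
\bl_i(k+1)=\mathrm{prox}^{c_i}_{q_i}\big[\bl_i(k)-c_i\nabla_{\bl_i}P(\bl(\tau(k)))\big],\qquad i\in\cV,\ k\in\mathbb{N},
\end{equation}
where $\tau(k)$ is the index of the iterate at which the gradient was evaluated. All the values $\Psi(\bl(k))$ are finite.

\begin{Assumption}\label{as:delay}
There is $D\in\mathbb{N}$ such that $\max\{0,k-D\}\le\tau(k)\le k$ for all $k\in\mathbb{N}$.
\end{Assumption}

\section{Convergence Analysis and Discussion}\label{sec:conv}

We begin with the smoothness of $P$.

\begin{Lemma}\label{lem:smooth}
Let Assumption~\ref{as:cost} hold and put $h=\sum_{i\in\cV}\|\mathbf{C}_i\|^2/\sigma_i$. Then $P$ is finite and differentiable, $\nabla P$ is $h$-Lipschitz, and
\begin{equation}\label{eq:smooth}
0\le P(\bv)-P(\bu)-\langle\nabla P(\bu),\bv-\bu\rangle\le\frac h2\|\bv-\bu\|^2,\qquad\forall\bu,\bv.
\end{equation}
\end{Lemma}
This fact is standard. Appendix~\ref{app:smooth} proves it for completeness.

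We absorb the step-sizes into the inner product $\langle\bu,\bv\rangle_c=\sum_{i\in\cV}\langle\bu_i,\bv_i\rangle/c_i$, with norm $\|\cdot\|_c$. Let $\bd_k=\bl(k+1)-\bl(k)$ for $k\ge0$, and $\bd_k=\mathbf{0}$ for $k<0$. The Lyapunov function is
\begin{align}
V_k&=k\big(\Psi(\bl(k))-\Psi(\bl^*)\big)+\frac12\|\bl(k)-\bl^*\|_c^2+\frac h2R_k,\label{eq:V}\\
R_k&=\sum_{j=k-D}^{k-1}\big((j+D+1)^2-k^2\big)\|\bd_j\|^2.\label{eq:R}
\end{align}
All its terms are non-negative, and $V_0=\frac12\|\bl(0)-\bl^*\|_c^2$.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:delay} hold, and let
\begin{equation}\label{eq:step}
\frac1{c_i}\ge h(D+1)^2,\qquad\forall i\in\cV.
\end{equation}
Then the iterates of \eqref{eq:alg} satisfy, for every $k\in\mathbb{N}$,
\begin{equation}\label{eq:mono}
V_{k+1}-V_k\le k\big(h(D+1)^2\|\bd_k\|^2-\|\bd_k\|_c^2\big)\le0.
\end{equation}
In particular, for every $K\in\mathbb{N}_+$,
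\begin{equation}\label{eq:rate}
\Psi(\bl(K))-\Psi(\bl^*)\le\frac1K\sum_{i\in\cV}\frac{1}{2c_i}\|\bl_i(0)-\bl_i^*\|^2.
\end{equation}
\end{Theorem}
The proof is in Appendix~\ref{app:main}. With $D=0$ and $c_i=1/h$, \eqref{eq:rate} is the synchronous result \cite[Thm.~1]{WH21}. Keeping the first few decrements in \eqref{eq:mono} gives the asynchronous one.

\begin{Theorem}[Wang and Hu {\cite[Thm.~2]{WH21}}]\label{thm:WH}
Under the hypotheses of Theorem~\ref{thm:main}, for every integer $K\ge\lceil D/2\rceil$,
\[
\Psi(\bl(K+1))-\Psi(\bl^*)\le\frac{\Lambda}{K+1},
\]
where\footnote{In \cite{WH21}, $\lfloor u\rfloor$ is defined with a strict inequality. For even $D$, this omits the term $k=D/2$, which is non-positive by \eqref{eq:step}. The statement here therefore covers both conventions.}
\begin{align*}
\Lambda={}&\sum_{k=0}^{\lfloor D/2\rfloor}\sum_{i\in\cV}\Big(\frac{h(2k+D)(D+1)^2}{4}-\frac{k}{c_i}\Big)\|\bl_i(k+1)-\bl_i(k)\|^2\\
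&+\sum_{i\in\cV}\frac1{2c_i}\|\bl_i(0)-\bl_i^*\|^2.
\end{align*}
\end{Theorem}
The deduction is in Appendix~\ref{app:WH}.

\begin{Remark}[Comparison of the proofs]
The proof in \cite{WH21} sums its basic inequality twice, with weights $1$ and $k$. It then rearranges two double sums (Lemma~4 there), sums by parts, splits the time axis at $D/2$, and checks three signs. The split is needed because the recent squared increments are charged the total weight $\frac h2(k+1)(D+1)$ at iteration $k$, which the first iterations cannot absorb. In Appendix~\ref{app:main}, the past increments are charged only $\frac h2(2k+1)$, at the price of the one additional estimate \eqref{eq:e2}. The identity \eqref{eq:cancel} cancels this charge, and one sign check covers all $k\ge0$.
\end{Remark}

\begin{Remark}[Larger step-sizes]
A shift of the clock gives a bound of the type in \cite{FJ23}. Put $t=k+D$, replace the weight $k$ in \eqref{eq:V} by $t$, and replace the coefficients in \eqref{eq:R} by $(j+2D+1)^2-t^2$. Since $k+1\le t+1$, the derivation of \eqref{eq:final} holds with $t$ in place of $k$ in every coefficient. Moreover,
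\[
(D+1)^2+(3D+2)t=(2D+1)^2+(3D+2)k\le(2D+1)(2t+1).
\]
Hence the shifted function is non-increasing whenever $1/c_i\ge h(2D+1)$ for all $i$, and then
\begin{equation}\label{eq:shift}
\Psi(\bl(K))-\Psi(\bl^*)\le\frac{D\big(\Psi(\bl(0))-\Psi(\bl^*)\big)+\frac12\|\bl(0)-\bl^*\|_c^2}{K+D},\qquad K\in\mathbb{N}_+.
\end{equation}
\end{Remark}

\section{Numerical Example}\label{sec:num}

This section compares the bounds on an instance whose first iterates can be computed exactly.

\subsection{Setup}

Take one agent with $f_1(x)=x^2/2$, $g_1=0$, $\Omega_1=[-\rho,\rho]$, and the constraint $x=0$. Then
\[
\Psi(\theta,\mu)=\tfrac12(\theta+\mu)^2+\rho|\mu|,\qquad h=2,\qquad\bl^*=(0,0).
\]
Let $D\ge1$, $c_1=c=1/(2(D+1)^2)$, $\rho\ge1/c$, $\bl(0)=(0,1)$, and $\tau(k)=\max\{0,k-D\}$.

\subsection{Result and Discussion}

The first $D+1$ updates all use the gradient $(1,1)$, so $\bl(k)=(-kc,0)$ for $1\le k\le D+1$. On this range the objective $\Psi(\bl(k))=k^2c^2/2$ increases, although $V_k$ does not. For $D=1$, for instance, $V_0=4$, $V_1=399/128$ and $V_2=25/64$.

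The constant in \eqref{eq:rate} is $1/(2c)$. Every term of $\Lambda$ is non-negative here, and the term $k=0$ exceeds $D/(4c)$. Thus $\Lambda$ is larger by a factor of at least $1+D/2$. Neither constant depends on $\rho$. In contrast, \eqref{eq:shift} contains $\Psi(\bl(0))=\rho+\frac12$, which can be arbitrarily large.

\section{Conclusion}\label{sec:con}

We derived the convergence rate of the Asyn-DPG algorithm from the monotonicity of one explicit function. The argument recovers the theorem of Wang and Hu in full. It also shows that, under their step-size condition, the delays affect the synchronous bound only through the admissible step-sizes.

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Fix $i$. For $\bu\in\mathbb{R}^M$, strong convexity gives a unique maximizer $\bx_{\bu}$ of $\langle\bu,\cdot\rangle-f_i$, and
\begin{equation}\label{eq:growth}
\langle\bu,\bx\rangle-f_i(\bx)\le f_i^\diamond(\bu)-\frac{\sigma_i}{2}\|\bx-\bx_{\bu}\|^2,\qquad\forall\bx,
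\end{equation}
with equality at $\bx=\bx_{\bu}$. Add $\langle\bv-\bu,\bx\rangle$ to both sides and take the supremum over $\bx$. This gives
\[
0\le f_i^\diamond(\bv)-f_i^\diamond(\bu)-\langle\bx_{\bu},\bv-\bu\rangle\le\frac1{2\sigma_i}\|\bv-\bu\|^2,
\]
so $\nabla f_i^\diamond(\bu)=\bx_{\bu}$. Next, put $\bx=\bx_{\bv}$ in \eqref{eq:growth} and add the same inequality with $\bu$ and $\bv$ exchanged. We get $\sigma_i\|\bx_{\bu}-\bx_{\bv}\|^2\le\langle\bu-\bv,\bx_{\bu}-\bx_{\bv}\rangle$, so $\nabla f_i^\diamond$ is $1/\sigma_i$-Lipschitz. Composition with $\mathbf{C}_i$ multiplies both constants by at most $\|\mathbf{C}_i\|^2$, and linear terms affect neither. Summing over $i$ proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $k$, and write $\bl^+=\bl(k+1)$, $\hat{\bl}=\bl(\tau(k))$ and $S=\sum_{j=k-D}^{k}\|\bd_j\|^2$. Applying \eqref{eq:prox} to \eqref{eq:alg} and summing over the agents gives, for all $\by$,
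\begin{equation}\label{eq:basic}
\Psi(\bl^+)-\Psi(\by)\le\langle\bd_k,\by-\bl^+\rangle_c+e(\by),
\end{equation}
where $e(\by)=P(\bl^+)-P(\by)-\langle\nabla P(\hat{\bl}),\bl^+-\by\rangle$.

The sum $\bl^+-\hat{\bl}=\sum_{j=\tau(k)}^k\bd_j$ has at most $k+1$ terms, and all of them occur in $S$. Hence the two sides of \eqref{eq:smooth} at $\bu=\hat{\bl}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:e1}
e(\bl^*)\le\frac h2\|\bl^+-\hat{\bl}\|^2\le\frac h2(k+1)S.
\end{equation}
By \eqref{eq:smooth} at $\bu=\bl(k)$, the Lipschitz bound on $\nabla P(\bl(k))-\nabla P(\hat{\bl})$, and $2ab\le a^2+b^2$,
\begin{equation}\label{eq:e2}
e(\bl(k))\le\frac h2\|\bd_k\|^2+h\sum_{j=k-D}^{k-1}\|\bd_j\|\,\|\bd_k\|\le\frac h2\big(S+D\|\bd_k\|^2\big).
\end{equation}
The sum defining $R_{k+1}$ may start at $j=k-D$, where its coefficient is zero. Since $(k+1)^2-k^2=2k+1$, it follows that
\begin{equation}\label{eq:cancel}
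R_{k+1}-R_k=(D+1)(2k+D+1)\|\bd_k\|^2-(2k+1)S.
\end{equation}

Now add \eqref{eq:basic} at $\by=\bl^*$ to $k$ times \eqref{eq:basic} at $\by=\bl(k)$, and use
$2\langle\bd_k,\bl^*-\bl^+\rangle_c=\|\bl(k)-\bl^*\|_c^2-\|\bl^+-\bl^*\|_c^2-\|\bd_k\|_c^2$.
By \eqref{eq:e1}--\eqref{eq:cancel}, the terms in $S$ cancel:
\begin{align}
V_{k+1}-V_k&\le e(\bl^*)+k\,e(\bl(k))+\frac h2(R_{k+1}-R_k)-\Big(k+\frac12\Big)\|\bd_k\|_c^2\nonumber\\
&\le\frac h2\big((D+1)^2+(3D+2)k\big)\|\bd_k\|^2-\Big(k+\frac12\Big)\|\bd_k\|_c^2\label{eq:final}\\
&\le\Big(k+\frac12\Big)\big(h(D+1)^2\|\bd_k\|^2-\|\bd_k\|_c^2\big),\nonumber
\end{align}
where the last line uses $3D+2\le2(D+1)^2$. The last factor is non-positive by \eqref{eq:step}, which proves \eqref{eq:mono}. Finally, $K(\Psi(\bl(K))-\Psi(\bl^*))\le V_K\le V_0$ is \eqref{eq:rate}.\qed

\section{Proof of Theorem~\ref{thm:WH}}\label{app:WH}

Let $m=\lfloor D/2\rfloor\le K$. By \eqref{eq:mono},
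\begin{align*}
(K+1)\big(\Psi(\bl(K+1))-\Psi(\bl^*)\big)&\le V_{K+1}\le V_{m+1}\\
&\le V_0+\sum_{k=0}^{m}\big(kh(D+1)^2\|\bd_k\|^2-k\|\bd_k\|_c^2\big)\le\Lambda,
\end{align*}
because $k\le(2k+D)/4$ for $k\le m$.\qed

\end{document}
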